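# Beating the Trivial Bounds for Second-Order Stationarity Is PLS-Complete in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f\colon\mathbb R^d\to\mathbb R$ be bounded, $G$-Lipschitz and $L$-smooth, with a Lipschitz Hessian. Every point satisfies $\|\nabla f\|\le G$ and $\lambda_{\min}(\nabla^2f)\ge -L$. We show that, for every fixed $\eta\in(0,1)$, finding a point where both bounds improve by a factor $1-\eta$ is PLS-complete. Here $f$ is given by polynomial-time Turing machines and the dimension is part of the input. The known PLS-hardness proof for unconstrained $\varepsilon$-second-order stationary points (SOSPs) needs $G/\varepsilon$ to be exponentially large. For that standard notion, we show that the problem stays PLS-complete when $G/\varepsilon$ is polynomially bounded. In this regime the dimension must grow unless all of PLS is solvable in polynomial time, because we also give a polynomial-time algorithm for every fixed dimension.

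## 1 Introduction

**Background and motivation.** Consider minimizing a bounded non-convex function $f\colon\mathbb R^d\to\mathbb R$ whose Hessian is $\rho$-Lipschitz. A standard goal [17] is an $\varepsilon$-SOSP, that is, a point with $\|\nabla f\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f)\ge-\sqrt{\rho\varepsilon}$. Kontogiannis et al. [12], building on Hollender and Zampetakis [8], proved that finding one is PLS-complete already for $d=2$.

Their reduction works at $\varepsilon=0.001$, but this number means little until the scale of $f$ is fixed. The natural yardstick is the Lipschitz constant $G$, which bounds the gradient at every point. In the hard instances of [12], values jump by $\Theta(2^n)$ between adjacent grid points, so $G/\varepsilon$ is exponential. This leaves room for an efficient algorithm that reduces the gradient by any constant, or even polynomial, factor while avoiding pronounced saddles. We therefore ask:

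*By how much can an efficient algorithm improve on the gradient and curvature bounds that hold at every point?*

**Our contributions in the context of related work.** Our main result is that any constant-factor improvement is as hard as local search in general.

**Theorem** (Informal version of Theorems 1 and 3)**.** *Fix $\eta\in(0,1)$. Given a bounded, $G$-Lipschitz, $L$-smooth and Hessian-Lipschitz function, with $d$ part of the input, it is PLS-complete to find a point with $\|\nabla f\|\le(1-\eta)G$ and $\lambda_{\min}(\nabla^2f)\ge-(1-\eta)L$.*

The constant is optimal, since every point is a solution for $\eta=0$. This statement uses separate tolerances for the gradient and the curvature, as in [11]. For the coupled tolerances of [12] we obtain the following.

**Theorem** (Informal version of Theorems 1, 2 and 4)**.** *For the same functions, suppose that $G/\varepsilon$ is polynomially bounded. Finding an $\varepsilon$-SOSP takes polynomial time in every fixed dimension, and is PLS-complete when $d$ is part of the input.*

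So the planar hardness result of [12] cannot be sharpened to polynomial $G/\varepsilon$ unless PLS is easy. Table 1 summarizes the picture.

| Accuracy | Fixed $d\ge2$ | $d$ in the input |
|---|---|---|
| $\varepsilon$-SOSP, exponential $G/\varepsilon$ | PLS-complete [12] | PLS-complete [12] |
| $\varepsilon$-SOSP, polynomial $G/\varepsilon$ | **polynomial time** | **PLS-complete** |
| Tolerances $(1-\eta)G$ and $(1-\eta)L$ | not treated here | **PLS-complete** |

Table 1: Unconstrained second-order stationarity. Bold entries are proved in this paper.

**Technical overview.** The reductions of [4, 8, 12] embed a local search instance as a system of long, deep and narrow valleys. Steep walls are what make $G/\varepsilon$ large, so we need a different construction. It has three parts.

1. We encode each node of an Iter instance as a shift of a cubic lattice. The distance to a shifted lattice is bounded and has unit slope. List decoding finds every shift that is unusually close to a given point.
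2. We simulate $2^{k+1}$ steps of Iter by two simulations of $2^k$ steps at a smaller scale. The descent direction passes from one simulation to the next along a slow logarithmic spiral. The spiral raises the Lipschitz constant slightly, and we arrange that this loss is paid once rather than at every level.
3. We round off all ridges while preserving an inequality that forces strong curvature wherever the slope drops. A Moreau envelope then brings this curvature close to the global bound $L$.

**Further related work.** The closest earlier result is that of Kornowski and Shamir [14]. For a small constant $c$, they show that getting near a $c$-stationary point of a nonsmooth $O(1)$-Lipschitz function takes exponentially many queries; see also [13]. We share their idea of hiding a descent direction in high dimension. Their bound is in the oracle model and does not give hardness for succinctly described smooth functions.

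Kontogiannis, Panageas and Pollatos [11] prove PLS-hardness of SOSPs on $[0,1]^2$, at exponentially small accuracy. Ahmadi and Hall [1] prove NP-hardness of coarsely approximating critical points of polynomials, with accuracy measured in absolute terms. Constant-accuracy hardness is known for Brouwer fixed points [18], also by means of error-correcting codes, and for pure equilibria of congestion games [19].

Several of our tools are borrowed. The halving recursion is the downward self-reduction of Iter [7]. Slow spirals are the classical example of near-isometries that rotate by a large angle [9]. Our decoder follows the one for Reed–Solomon codes concatenated with Hadamard codes [6], and the last smoothing step is as in [15]. Our algorithm is a multiscale form of Ekeland's principle [3], in the spirit of trapping methods [2, 8, 20].

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\Delta$ for the Laplacian. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or tensor, and $\|\cdot\|_F$ is the Frobenius norm.

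### 2.1. Blanket assumptions and definitions.

**Assumption 1.** The function $f\colon\mathbb R^d\to\mathbb R$ is $C^2$ and satisfies, for all $x,y$,
$$|f(x)|\le B,\quad \|\nabla f(x)\|\le G,\quad \|\nabla^2f(x)\|\le L,\quad \|\nabla^2f(x)-\nabla^2f(y)\|_F\le\rho\|x-y\|.$$

We denote this class by $\mathcal F(B,G,L,\rho)$. It is the class of [12] with the Lipschitz constant made explicit.

A *description* of $f$ consists of $d$ in unary, positive rationals $B,G,L,\rho$ in binary, and Turing machines for $f,\nabla f,\nabla^2f$. Given a rational $x$ and an integer $\ell$, these machines answer to within $2^{-\ell}$, in time polynomial in $\ell$, the length of $x$ and the size of the description. As in the main body of [12], all of this is treated as a promise.

**Definition 1.** A point $x$ is

1. an *$\varepsilon$-SOSP* if $\|\nabla f(x)\|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}$;
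2. an *$\eta$-relative SOSP* if $\|\nabla f(x)\|\le(1-\eta)G$ and $\lambda_{\min}(\nabla^2f(x))\ge-(1-\eta)L$.

### 2.2. Basic notions from complexity theory.

The class PLS was introduced in [10]. The first problem below is complete for it [16], and the other two are the subject of this paper.

> **Problem 1: Iter.**
> **Require:** a Boolean circuit $C\colon[2^n]\to[2^n]$ with $C(1)>1$.
> **Find:** $v$ with $C(v)<v$, or with $C(v)>v$ and $C(C(v))=C(v)$.

> **Problem 2: Relative-SOSP$_\eta$**, for a fixed rational $\eta\in(0,1)$.
> **Require:** a description of $f\in\mathcal F(B,G,L,\rho)$.
> **Find:** an $\eta$-relative SOSP.

> **Problem 3: Unary-SOSP.**
> **Require:** a description of $f\in\mathcal F(B,G,L,\rho)$, a rational $\varepsilon\in(0,G]$, and $\lceil G/\varepsilon\rceil$ in unary.
> **Find:** an $\varepsilon$-SOSP.

We use two published results.

**Fact 1** ([12, Theorem 1])**.** *Finding an $\varepsilon$-SOSP, with $\varepsilon$ in binary, is in PLS.*

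**Fact 2** (Guruswami and Sudan [5])**.** *Given a prime $p$ and $N$ distinct points of $\mathbb F_p^2$, one can list all polynomials of degree at most $n$ whose graph contains more than $\sqrt{nN}$ of these points, in deterministic time $\mathrm{poly}(p,n)$.*

## 3 PLS-membership and an Algorithm for Fixed Dimension

**Theorem 1** (Membership)**.** *Relative-SOSP$_\eta$ and Unary-SOSP are in PLS.*

*Proof.* For $\varepsilon=\min\{(1-\eta)G,\ (1-\eta)^2L^2/\rho\}$, every $\varepsilon$-SOSP is an $\eta$-relative SOSP. Both claims now follow from Fact 1. ∎

**Theorem 2** (Fixed dimension)**.** *For $f\in\mathcal F(B,G,L,\rho)$ and $\varepsilon\le G$, an $\varepsilon$-SOSP can be found deterministically with $J\cdot O(JG/\varepsilon)^d$ evaluations of $f$, where $J$ is linear in the bit length of $B,L,\rho,\varepsilon$. For every fixed $d$, Unary-SOSP is solvable in polynomial time.*

The algorithm maintains a ball whose center is nearly optimal within the ball, and repeatedly halves the radius. The proof is in Appendix A.

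## 4 PLS-hardness at Constant Relative Accuracy

**Theorem 3** (Hardness)**.** *For every fixed rational $\eta\in(0,1)$, Relative-SOSP$_\eta$ is PLS-hard, even when $G=L=1$, $\rho\le d^6$ and $B\le2^d$.*

**Theorem 4** (Hardness with coupled tolerances)**.** *Unary-SOSP is PLS-hard, even when $G/\varepsilon\le d^6$.*

In both theorems $d$ is part of the input. We construct a function $g$ to be *maximized* and change sign at the end. All lemmas of this section are proved in Appendix B.

### 4.1. Warm Up: Why valleys fail.

Suppose that a $1$-Lipschitz function decreases at rate $1-\eta$ along a path. Then every subarc of length $s$ has endpoints at distance at least $(1-\eta)s$. For small $\eta$, the path cannot turn through a right angle, and it cannot wind around inside a small region. Moreover, a valley of depth $s$ has width at least $s$. A hard instance must therefore change direction gradually, over many scales, and must hide features that are as wide as they are deep.

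### 4.2. Main Components of the Proof of Theorem 3.

**Parameters.** Fix a rational $\kappa\in(0,1/10]$ and an Iter instance $C$. By padding with fixed points of $C$, we may assume that $n$ is large in terms of $\kappa$. Set
$$\delta=n^{-2},\qquad K=\lceil e^{12/\kappa}\rceil,\qquad M=60K/\delta^2,\qquad R=2M^4.$$
Let $p$ be the least prime above $400nR^4$, and set
$$m=p^2,\qquad d=2(n+1)m,\qquad \tau=d^{-2}.$$
Then $n^{100}\le d\le\mathrm{poly}(n)$ and $p\le2^n$. We make no attempt to optimize the polynomial. The notation $O(\cdot)$ hides absolute constants.

We split $x\in\mathbb R^d$ into *registers* $z^{k,i}\in\mathbb R^m$, for $0\le k\le n$ and $i\in\{0,1\}$. The register $z^{k,i}$ has *level* $k$ and *scale* $r_k=M^{2k}$.

**Witness sets.** For $0\le t\le2^n$, let $W_t$ consist of all solutions of Iter together with all $u>t$ such that $C(u)>u$. These sets decrease with $t$. We have $1\in W_0$, and $W_{2^n}$ is the set of solutions.

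Let $S(u)=u$ if $u$ is a solution, and $S(u)=C(u)$ otherwise. Then $S(W_t)\subseteq W_{t+1}$. Indeed, if $u\in W_t$ is not a solution, then $v=C(u)$ satisfies $v>t+1$ and $C(v)\ne v$.

#### 4.2.1 Energy and soft maxima.

Define the *energy* of a function by
$$\mathcal E(g)=\|\nabla g\|^2+\tau\Delta g .$$
Since $\lambda_{\max}(\nabla^2g)\ge\Delta g/d$, at every point we have
$$\mathcal E(g)\ge1-\kappa\ \text{ and }\ \|\nabla g\|^2\le1-2\kappa\quad\Longrightarrow\quad\lambda_{\max}(\nabla^2g)\ge\kappa d.\tag{1}$$

Let $\sigma$ be the $C^3$ step function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'(t)=140t^3(1-t)^3\le3$ in between. Define the *soft maximum*
$$a\oplus b=b+\int_{-\infty}^{a-b}\sigma\Big(\frac{t+\tau}{2\tau}\Big)\,dt .$$
It equals $\max\{a,b\}$ when $|a-b|\ge\tau$.

For a nonempty $W\subseteq[2^n]$, we evaluate $\bigoplus_{w\in W}a_w$ along the complete binary tree with leaves $[2^n]$. Absent leaves have value $-\infty$, which is neutral for $\oplus$. In any tree of $\oplus$ gates, a leaf is *negligible* if its value is at least $1$ below that of the largest leaf.

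**Lemma 1** (Soft maximum)**.** *Let $A$ be the value of a tree of $\oplus$ gates with depth at most $n+1$ and leaves $a_i$.*

*(a) $A$ is nondecreasing in each leaf, and $\max_ia_i\le A\le\max_ia_i+1/4$.*

*(b) Deleting negligible leaves does not change $A$.*

*(c) Suppose the leaves are $C^3$ functions. At each point there are weights $\lambda_i\ge0$, summing to $1$ and vanishing on negligible leaves, such that*
$$\nabla A=\sum\lambda_i\nabla a_i,\qquad\nabla^2A\succeq\sum\lambda_i\nabla^2a_i,\qquad\mathcal E(A)\ge\sum\lambda_i\,\mathcal E(a_i).$$

#### 4.2.2 Beacons.

Fix a register $z$ of scale $r$, index its coordinates by $(i,j)\in\mathbb F_p^2$, and put $\omega=\sqrt{12}\,Rr/p$. Let $\psi$ be the $\omega$-periodic function with $\psi(t)=-\big((-t)\oplus(t-\omega)\big)$ on $[0,\omega]$. It is the distance to $\omega\mathbb Z$ with its peaks rounded off.

For $u\in[2^n]$, let $\pi_u\in\mathbb F_p[X]$ be the polynomial whose coefficients are the $n$ bits of $u-1$. For $s\in[p]$, put
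$$D_{u,s}(z)=\Big(r^2+\sum_{i,j}\psi\big(z_{ij}-\tfrac{\omega}{p}(j\,\pi_u(i)+s)\big)^2\Big)^{1/2}.$$
This is a smoothed distance from $z$ to a shift of $\omega\mathbb Z^m$. The *beacon* of $u$ and the *target* of a set $W$ are
$$b_u(z)=\bigoplus_{s\in[p]}\big((R+1)r-D_{u,s}(z)\big),\qquad T_W(z)=\bigoplus_{w\in W}b_w(z).$$
The scale in these expressions is always that of the register they are applied to.

**Lemma 2** (Beacons)**.** *Let $A$ be $b_u(z)$ or $T_W(z)$. Then $A$ is $C^3$, and:*

*(a) $0\le A\le Rr+1$, $\|\nabla A\|\le1$ and $\nabla^2A\succeq-I$.*

*(b) $\mathcal E(A)\ge1-\delta$ wherever $A\le(1-\kappa)Rr$.*

*(c) $\|\nabla^2A\|=O(n/\tau)$ and $\|\nabla^3A\|=O(n^2/\tau^2)$.*

*(d) Given a rational $z$, one can compute in polynomial time a list that contains every $u$ with $b_u(z)\ge3r$.*

Thus a beacon can be climbed at almost unit slope up to height about $Rr$, and its label becomes readable at height $3r$.

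#### 4.2.3 The spiral.

Given $Z\ge1$, let $\theta(t)=\sigma\big(\ln(t/Z)/\ln K\big)$ for $t\ge Z$, and $\theta(t)=0$ otherwise. Put
$$\mu=1-\theta^2,\qquad \nu=\theta\sqrt{2-\theta^2},\qquad \alpha(t)=\int_0^t\mu,$$
so that $\mu^2+\nu^2=1$. Define
$$H(a,b)=\alpha(a+b)+b\,\big(\nu(a+b)-\mu(a+b)\big).$$

**Lemma 3** (Spiral)**.** *For $a,b\ge0$, with $\mu$ and $\nu$ evaluated at $a+b$:*

*(a) $\nabla H=(\mu+\xi,\ \nu+\xi)$, where $0\le\xi\le\kappa\min\{1,b/Z\}$.*

*(b) $H=a$ if $a+b\le Z$, and $\mu=0$ if $a+b\ge KZ$. Always $\alpha(a)\le H\le KZ+b$.*

*(c) The derivatives of $H$ and $\alpha$ of orders one to three are $O(1)$.*

#### 4.2.4 Relays.

**Definition 2** (Relay)**.** Let $W\subseteq U$ be witness sets. A *relay from $U$ to $W$, with output register $z$ and threshold $\zeta$*, is a family $(g_u)_{u\in U}$ of $C^3$ functions on $\mathbb R^d$ such that
$$T_W(z)\le g_u\le\max\{T_W(z),\zeta\}.$$

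Above its threshold, a relay equals $T_W(z)$. There it depends neither on the starting label $u$ nor on any other register. A threshold may always be increased. We build relays in two ways.

**Basic relays.** Let $S'\colon U\to W$ be either $S$ or the identity, and let $z$ have scale $r$. Put
$$g_u=\big((1-\delta)\,b_{S'(u)}(z)+5r\big)\oplus T_W(z).$$

**Composite relays.** Let $(g_u)$ be a relay from $U$ to $V$ with output $y$ of scale $r$. Let $(g'_v)$ be a relay from $V$ to $W$ with output $z\ne y$ of scale $r'$. Suppose that both have threshold $\zeta$, that no $g'_v$ depends on $y$, and that
$$\zeta\ge10\max\{r,r'\},\qquad M\zeta\le Rr/2.\tag{2}$$
Take the spiral with $Z=20\zeta/\delta$, and let $\chi(t)=3\zeta\,\sigma\big(\delta(t-\zeta)/(9\zeta)\big)$. Then $0\le\chi'\le\delta$, with $\chi(t)=0$ for $t\le\zeta$ and $\chi(t)=3\zeta$ for $t\ge Z/2-1$. Define
$$F_u=\alpha(g_u)+2\zeta,\qquad P_v=H\big(b_v(y),g'_v\big)+\chi\big(b_v(y)+b_v(z)\big),$$
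$$Q_u=F_u\oplus\bigoplus_{v\in V}P_v,\qquad (g*g')_u=\big((1-\delta)Q_u\big)\oplus T_W(z).$$

The piece $F_u$ runs the first relay. The piece $P_v$ turns from climbing the beacon of $v$ to running the second relay from $v$. The bonus $\chi$ ensures that only readable labels $v$ matter.

**Lemma 4** (Handover)**.**

*(a) The basic family is a relay with output $z$ and threshold $Mr$. The family $g*g'$ is a relay from $U$ to $W$ with output $z$ and threshold $M\zeta$.*

*(b) In $Q_u$, the leaf $F_u$ is negligible wherever $T_V(y)\ge Z/2$.*

*(c) In $Q_u$, the leaf $P_v$ is negligible wherever $b_v(y)+b_v(z)\le\zeta$.*

#### 4.2.5 Construction of the function $g$.

For $t+2^k\le2^n$ and $i\in\{0,1\}$, we build a relay $\mathcal R(k,t,i)$ from $W_t$ to $W_{t+2^k}$. It has output $z^{k,i}$ and threshold $M^2r_k$, and it depends only on $z^{k,i}$ and on registers of level below $k$.

For $k=0$, take the basic relay with the map $S$. For the inductive step, let $\mathcal I$ be the basic relay with the identity map on $W_{t+2^{k+1}}$ and output $z^{k+1,i}$. Set
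$$\mathcal R(k+1,t,i)=\big(\mathcal R(k,t,0)*\mathcal R(k,t+2^k,1)\big)*\mathcal I .$$

The inner composition uses $\zeta=M^2r_k$, and the outer one uses $\zeta=M^3r_k=Mr_{k+1}$. In both, the second relay does not depend on the output of the first, and (2) holds because $R=2M^4$. The resulting threshold is $M^4r_k=M^2r_{k+1}$, as required.

A basic relay has *depth* $0$, and each composition adds one to the larger depth of its two parts. So $\mathcal R(k,t,i)$ has depth $2k$. Finally, let $g$ be the member of $\mathcal R(n,0,0)$ with starting label $u=1$.

**Lemma 5** (Slope and curvature)**.** *Let $(g_u)$ be a relay of depth $j\le2n$ in this construction, ending in $W$, with output $z$ of scale $r$. Then:*

*(a) $\|\nabla g_u\|\le1+2\kappa+5j\delta$.*

*(b) $\nabla^2g_u\succeq-O(n)I$, $\|\nabla^2g_u\|\le d^3$ and $\|\nabla^3g_u\|\le d^5$.*

*(c) $\mathcal E(g_u)\ge1-O((j+1)\delta)$ wherever $T_W(z)\le(1-\kappa)Rr$.*

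The formula for $g$ has exponential size. However, near any given point only a small part of it matters.

**Lemma 6** (Evaluation)**.** *Given a rational $x_0$, one can construct in polynomial time, with $\mathrm{poly}(n)$ calls to $C$, a straight-line program that equals $g$ on the unit ball around $x_0$. The functions $g,\nabla g,\nabla^2g$ are computable in polynomial time in the sense of Section 2.1.*

### 4.3. Proofs of Theorems 3 and 4.

Let $\Lambda=Rr_n$. By Lemmas 2 and 5, for large $n$ we have $0\le g\le\Lambda+1$ and $\|\nabla g\|\le1+3\kappa$. The Hessian of $g$ is $d^6$-Lipschitz in Frobenius norm. Since $T_{W_{2^n}}(z^{n,0})\le g$, we also have
$$\mathcal E(g)\ge1-\kappa\quad\text{wherever }g\le(1-\kappa)\Lambda.\tag{3}$$

**Decoding.** Any rational $x$ with $g(x)\ge\kappa\Lambda$ yields a solution of Iter in polynomial time. Indeed, $\kappa\Lambda$ exceeds the threshold $M^2r_n$, so $g(x)=T_{W_{2^n}}(z^{n,0})$. Hence some solution $w$ has $b_w(z^{n,0})\ge3r_n$, and we find it by testing the list of Lemma 2(d).

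*Proof of Theorem 4.* Take $\kappa=1/10$ and $f=-g\in\mathcal F(\Lambda+1,2,d^3,d^6)$. Let $\varepsilon=d^{-5}$, so that $G/\varepsilon\le d^6$. At an $\varepsilon$-SOSP we have $\|\nabla g\|^2\le1-2\kappa$ and $\lambda_{\max}(\nabla^2g)\le\sqrt d<\kappa d$. By (1) and (3), $g>(1-\kappa)\Lambda$ at this point, and we decode. ∎

*Proof of Theorem 3.* Take $\kappa=\eta/10$ and consider the Moreau envelope
$$\hat g(x)=\min_{x'}\Big\{g(x')+\frac{\|x-x'\|^2}{2\delta}\Big\}.$$

*Regularity.* By Lemma 5(b), $\delta\nabla^2g\succeq-\kappa I$, so the objective is strongly convex. Its minimizer $\bar x$ solves $x=\bar x+\delta\nabla g(\bar x)$. Hence $\|x-\bar x\|\le2\delta$, and $x\mapsto\bar x$ is $C^2$ and $2$-Lipschitz. Writing $A=\nabla^2g(\bar x)$, we get
$$0\le g(\bar x)\le\hat g(x)\le g(x),\qquad\nabla\hat g(x)=\nabla g(\bar x),\qquad\nabla^2\hat g(x)=A(I+\delta A)^{-1}.$$
An eigenvalue $\lambda$ of $A$ thus becomes $\lambda/(1+\delta\lambda)\in[-1/\delta,1/\delta]$. The difference of two Hessians of $\hat g$ has the form $(I+\delta A)^{-1}(A-A')(I+\delta A')^{-1}$. Therefore
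$$f=-\hat g\in\mathcal F(B,G,L,8d^6),\qquad B=\Lambda+1,\quad G=1+3\kappa,\quad L=1/\delta .$$

*Computability.* The minimization has condition number $\mathrm{poly}(d)$. Gradient descent started at $x$ computes $\bar x$ to $\ell$ bits in $\mathrm{poly}(d,\ell)$ steps. Together with Lemma 6, this gives the three Turing machines.

*Correctness.* Let $x$ be an $\eta$-relative SOSP of $f$. Then
$$\|\nabla g(\bar x)\|\le(1-10\kappa)(1+3\kappa)\le1-2\kappa .$$
Suppose that $g(\bar x)\le(1-\kappa)\Lambda$. By (1) and (3), $A$ has an eigenvalue $\lambda\ge\kappa d$. For large $n$ we have $\delta\lambda\ge1/\kappa$, and so
$$\lambda_{\min}(\nabla^2f(x))\le-L\,\frac{\delta\lambda}{1+\delta\lambda}\le-\frac{L}{1+\kappa}<-(1-\eta)L .$$
This contradicts the choice of $x$. Hence
$$g(x)\ge\hat g(x)\ge g(\bar x)>(1-\kappa)\Lambda,\tag{4}$$
and we decode a solution of Iter from $x$.

*Normalization.* Replace $f$ by $x\mapsto(L/G^2)f(Gx/L)$. This makes $G=L=1$ and preserves $\eta$-relative SOSPs up to the change of variables. For large $n$, the other two parameters become at most $2^d$ and $d^6$. ∎

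The same instances show that even a distant approximation of a solution is hard to find.

**Corollary 1.** *Fix a rational $\eta\in(0,1/2)$. The instances of Theorem 3 take values in $[-B,0]$, and all their $\eta$-relative SOSPs have value at most $-(1-\eta)B$. On these instances it is PLS-hard to find a point of value at most $-\eta B$. Hence it is also PLS-hard to find a point within distance $(1-2\eta)B/G$ of an $\eta$-relative SOSP.*

*Proof.* The statements are invariant under the normalization, so we work before it. The bound on the value of solutions follows from (4). If $f(x)\le-\eta B$, then $g(x)\ge\hat g(x)\ge\kappa\Lambda$, and we decode. The last claim holds because $f$ is $G$-Lipschitz. ∎

### 4.4. Query Complexity.

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. For every fixed rational $\eta\in(0,1)$ and infinitely many $d$, any randomized algorithm that finds an $\eta$-relative SOSP of every $f\in\mathcal F(2^d,1,1,d^6)$ with probability at least $1/2$ needs at least $2^{d^c}$ queries to $(f,\nabla f,\nabla^2f)$.*

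The proof is in Appendix C.

## 5 Conclusion

When the dimension is part of the input, second-order stationarity is PLS-complete at every nontrivial constant relative accuracy. We leave three questions.

(a) Does the same hold for the first-order condition alone? Our proof uses curvature to exclude ridges, so it says nothing about that problem.

(b) With the coupled tolerance $\sqrt{\rho\varepsilon}$, we proved hardness for polynomial $G/\varepsilon$. What is the smallest ratio for which it holds?

(c) Can the bound in Corollary 2 be raised to $2^{\Omega(d)}$?

## A Proof of Theorem 2

Put $e=\varepsilon/64$ and $s=\sqrt{\varepsilon/\rho}$. Let $h_0$ be the least power of two that is at least $\max\{2B/e,s\}$, and let $h_j=2^{-j}h_0$. Let $J$ be the least index with $h_J\le\min\{\varepsilon/L,s/4\}$, and put $e_j=e(1+j/J)$. We compute points $x_0,\dots,x_J$ such that
$$f(y)\ge f(x_j)-e_jh_j\qquad\text{whenever }\|y-x_j\|\le h_j.\tag{5}$$
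By boundedness, $x_0=0$ satisfies (5).

**One step.** Let $\gamma=eh_{j+1}/(2J)$, and let $f^*$ be the minimum of $f$ on the ball of radius $h_{j+1}$ around $x_j$. A cubic grid gives a $\gamma/(2G)$-net of this ball with $O(JG/\varepsilon)^d$ points. Evaluate $f$ at $x_j$ and on the net, to accuracy $\gamma/4$. This yields a point $x'$ of the ball with $f(x')\le f^*+\gamma$, and an estimate of $f(x_j)-f^*$ with error at most $\gamma$.

If the estimate is at most $e_jh_{j+1}$, set $x_{j+1}=x_j$. Then (5) holds for $j+1$.

Otherwise set $x_{j+1}=x'$, so that $f(x')\le f(x_j)-e_jh_{j+1}+2\gamma$. Any $y$ within $h_{j+1}$ of $x'$ is within $h_j$ of $x_j$. Hence
$$f(y)\ge f(x_j)-2e_jh_{j+1}\ge f(x')-e_jh_{j+1}-2\gamma=f(x')-e_{j+1}h_{j+1}.$$

**The output.** Apply (5) at $x_J$ in the direction of $-\nabla f(x_J)$. This gives $\|\nabla f(x_J)\|\le e_J+Lh_J/2\le\varepsilon$.

For the curvature, choose $j$ with $s/4<h_j\le s/2$. Apply (5) at $x_j\pm h_jv$ for a unit vector $v$, and average the two Taylor expansions. We get
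$$\lambda_{\min}(\nabla^2f(x_j))\ge-2e_j/h_j-\rho h_j/3 .$$
Since $\|x_J-x_j\|\le h_j$ and $e_j\le\varepsilon/32$,
$$\lambda_{\min}(\nabla^2f(x_J))\ge-\frac{2e_j}{h_j}-\frac{4\rho h_j}{3}\ge-\Big(\frac14+\frac23\Big)\sqrt{\rho\varepsilon}.$$
So $x_J$ is an $\varepsilon$-SOSP. With dyadic grids, all points have polynomial bit length. ∎

## B Missing Proofs of Section 4

### B.1. Proof of Lemma 1.

Write $\lambda(t)=\sigma((t+\tau)/(2\tau))$. The partial derivatives of $a\oplus b$ are $\lambda$ and $1-\lambda$, evaluated at $a-b$. Since $\int_0^1\sigma=1/2$, the gate equals the maximum when $|a-b|\ge\tau$. It is convex, and it always lies between $\max\{a,b\}$ and $\max\{a,b\}+\tau$. This proves (a).

Suppose that $A$ has a nonzero partial derivative with respect to some leaf. Along the path from that leaf to the root, each node is less than $\tau$ below its sibling, so its parent exceeds it by at most $2\tau$. The leaf is therefore within $2(n+1)\tau<1$ of $A$, and is not negligible. Negligible leaves stay negligible as we lower them to $-\infty$, which proves (b).

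For functions $a,b$ we have $\nabla(a\oplus b)=\lambda\nabla a+(1-\lambda)\nabla b$ and
$$\nabla^2(a\oplus b)=\lambda\nabla^2a+(1-\lambda)\nabla^2b+\lambda'\,(\nabla a-\nabla b)(\nabla a-\nabla b)^{\top}.\tag{6}$$
It follows that
$$\mathcal E(a\oplus b)=\lambda\mathcal E(a)+(1-\lambda)\mathcal E(b)+\big(\tau\lambda'-\lambda(1-\lambda)\big)\|\nabla a-\nabla b\|^2 .$$
On $[0,1/2]$ the function $\sigma'$ increases, so $\sigma\le\sigma'/2$ there. By symmetry, $\sigma(1-\sigma)\le\sigma'/2$ everywhere. This says that $\lambda(1-\lambda)\le\tau\lambda'$. Part (c) follows by induction over the tree, with the partial derivatives of $A$ as weights. ∎

We record a consequence of (6) and its derivative.

**Remark B.1.** Suppose that the two inputs of a gate have first, second and third derivatives bounded by $O(1)$, $s$ and $t$. Then the second and third derivatives of the output are bounded by $s+O(1/\tau)$ and $t+O(s/\tau+1/\tau^2)$.

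### B.2. Proof of Lemma 2.

**Derivatives.** On $[0,\omega]$, Lemma 1(c) gives $|\psi'|\le1$, $\psi''\le0$ and $\psi'^2+\tau|\psi''|\ge1$. Since $\omega\ge4\tau$, we have $\psi\ge0$ and
$$\mathrm{dist}(t,\omega\mathbb Z)-\tau\le\psi(t)\le\mathrm{dist}(t,\omega\mathbb Z).$$
Near $\omega\mathbb Z$ the function $\psi$ equals this distance, so $\psi^2$ is $C^3$ on $\mathbb R$.

Write $D=D_{u,s}$, and let $\psi_1,\dots,\psi_m$ be the values of $\psi$ in its definition. Then
$$\|\nabla D\|^2=\sum_l\frac{\psi_l^2\psi_l'^2}{D^2}\le1,\qquad\nabla^2D=\frac{\mathrm{diag}(\psi_l'^2+\psi_l\psi_l'')-\nabla D\nabla D^\top}{D}\preceq I .$$
Using $D\ge1$ and $\psi_l/D\ge\psi_l^2/D^2$, we get
$$\mathcal E(-D)\ge\sum_l\frac{\psi_l^2}{D^2}\big(\psi_l'^2+\tau|\psi_l''|\big)-\tau m\ge1-\frac{r^2}{D^2}-\tau m .$$
If $A\le(1-\kappa)Rr$, then every $D$ occurring in $A$ is at least $\kappa Rr$, so $\mathcal E(-D)\ge1-\delta$. Lemma 1 now gives (b), and all of (a) except $A\ge0$.

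Locally, $D$ is the map $w\mapsto\sqrt{r^2+\|w\|^2}$ composed with a coordinatewise map. Near $\omega\mathbb Z$ we use the signed distance in place of $\psi$, which leaves $D$ unchanged. The first three derivatives of the outer map are $O(1)$, and those of the inner map are $O(1)$, $O(1/\tau)$ and $O(1/\tau^2)$. Applying Remark B.1 to at most $2n$ layers of gates gives (c).

**Nonnegativity.** We use the Fourier series
$$\varphi(t):=\tfrac1{12}-\mathrm{dist}(t,\mathbb Z)^2=\sum_{k\ne0}c_ke^{2\pi\mathrm ikt},\qquad|c_k|=\frac1{2\pi^2k^2}.$$
Here $\sum_k|c_k|=1/6$ and $\sum_{p\mid k}|c_k|=1/(6p^2)$. For $i,a\in\mathbb F_p$, put
$$X_{i,s}(a)=\frac1p\sum_{j}\varphi\Big(\frac{z_{ij}}\omega-\frac{ja+s}p\Big),\qquad\Phi(u,s)=\frac1p\sum_iX_{i,s}(\pi_u(i)).$$
The squared distance from $z$ to the shifted lattice of $(u,s)$ is exactly
$$R^2r^2\big(1-12\,\Phi(u,s)\big).\tag{7}$$
Averaging over $s$ removes all frequencies not divisible by $p$. So some $s$ has $\Phi(u,s)\ge-1/(6p^2)$. For this $s$, we have $D_{u,s}^2\le r^2(R^2+3)\le r^2(R+1)^2$. Hence $b_u\ge0$, and so $T_W\ge0$.

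**List decoding.** Suppose that $b_u(z)\ge3r$. Then $D_{u,s}\le(R-3/2)r$ for some $s$. Since $\tau\sqrt m\le1/2$, the distance to the corresponding lattice is at most $(R-1)r$. By (7), $\Phi(u,s)\ge1/(12R)$. As $X_{i,s}\le1/12$, at least $p/(2R)$ values of $i$ satisfy $X_{i,s}(\pi_u(i))\ge1/(24R)$.

Next we bound the Euclidean norm of $X_{i,s}$ as a vector indexed by $a$. If $p\nmid k$, Parseval's identity shows that frequency $k$ contributes a vector of norm $|c_k|$. If $p\mid k$, it contributes a vector of norm at most $\sqrt p\,|c_k|$. So $\|X_{i,s}\|\le1/3$, and at most $100R^2$ values of $a$ have $X_{i,s}(a)\ge1/(30R)$.

For each $s$, compute a set of pairs $(i,a)$ that includes every pair with $X_{i,s}(a)\ge1/(24R)$, and only pairs with $X_{i,s}(a)\ge1/(30R)$. This set has $N\le100R^2p$ elements. Since $p>400nR^4$, we have $p/(2R)>\sqrt{nN}$. Applying Fact 2 for every $s$ therefore produces a list containing $\pi_u$. ∎

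### B.3. Proof of Lemma 3.

Differentiation gives the formula in (a), with $\xi=b\,(\nu-\mu)'(a+b)$. As a function of $\theta\in[0,1]$, the difference $\nu-\mu$ has derivative in $[0,4]$. Hence
$$0\le(\nu-\mu)'(t)\le\frac{12}{t\ln K}\le\frac\kappa t ,$$
and this derivative vanishes for $t\le Z$. This proves (a).

For $t\le Z$ we have $\mu=1$, $\nu=0$ and $\alpha(t)=t$, so $H=a$. For $t\ge KZ$ we have $\mu=0$. Thus $\alpha\le KZ$, and $H\le KZ+b$. By (a), $H(a,b)\ge H(a,0)=\alpha(a)$. This proves (b).

For $1\le k\le3$, the $k$-th derivatives of $\mu$ and $\nu$ are $O(t^{-k})$, and they vanish for $t\le Z$. Part (c) follows because $b\le a+b$ and $Z\ge1$. ∎

### B.4. Proof of Lemma 4.

**(a)** Both families have the form $h\oplus T_W$, which is at least $T_W$. Let $X$ be the maximum of $T_W$ and the claimed threshold. It suffices to show that $h\le X-1$, since then $h\oplus T_W\le(X-1)\oplus X=X$.

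For a basic relay, $h\le(1-\delta)X+5r$ and $\delta X\ge\delta Mr\ge6r$.

For a composite relay, Lemma 3(b) gives $F_u\le KZ+2\zeta$ and $P_v\le KZ+T_W+4\zeta$. Hence $h\le(1-\delta)X+2KZ$, while $\delta X\ge\delta M\zeta=3KZ$.

**(b)** If $T_V(y)\ge Z/2$, then $g_u=T_V(y)$. Some $v\in V$ has $b_v(y)\ge g_u-1/4$, and this $v$ receives the full bonus. So
$$P_v\ge\alpha(b_v(y))+3\zeta\ge\alpha(g_u)-\tfrac14+3\zeta\ge F_u+1 .$$

**(c)** Here $v$ receives no bonus, and $b_v(y)\le\zeta$.

If $T_W(z)\le Z/2$, then $b_v(y)+g'_v\le Z$. So $P_v=b_v(y)\le\zeta\le F_u-1$.

Otherwise, all members of the second relay equal $T_W(z)$. Some $w\in W\subseteq V$ has $b_w(z)\ge Z/2-1$, and so receives the full bonus. Since $0\le\partial_aH\le2$,
$$P_w\ge H(0,T_W)+3\zeta,\qquad P_v\le H(0,T_W)+2\zeta.$$
In both cases $P_v$ is negligible. ∎

### B.5. Proof of Lemma 5.

We prove each part by induction on the depth. For a composite relay we use the notation of Section 4.2.4. We have
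$$\nabla P_v=(\mu+\xi)\nabla b_v(y)+(\nu+\xi)\nabla g'_v+\chi'\cdot\big(\nabla b_v(y)+\nabla b_v(z)\big).$$
The vectors $\nabla b_v(y)$ and $\nabla g'_v$ are orthogonal, because $g'_v$ does not depend on $y$. Each point falls in one of two cases.

- *High case:* $T_W(z)>\zeta$. Then $g'_v=T_W(z)$ near the point, and $\xi\le\kappa$.
- *Low case:* $T_W(z)\le\zeta$. Then $g'_v\le\zeta$, so $\xi\le\kappa\zeta/Z\le\delta$.

The larger error $\kappa$ occurs only in the high case, where the inductive hypothesis is not needed. This is why it does not accumulate.

**(a)** Basic relays have gradient norm at most $1$. For a composite relay, $\|\nabla F_u\|\le\|\nabla g_u\|$. By orthogonality and $\mu^2+\nu^2=1$,
$$\|\nabla P_v\|\le\max\{1,\|\nabla g'_v\|\}+\xi\,(1+\|\nabla g'_v\|)+2\delta .$$
In the high case this is at most $1+2\kappa+2\delta$. In the low case it exceeds the bound for depth $j-1$ by at most $5\delta$, since that bound is at most $2$. Lemma 1(c) completes the step.

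**(b)** Let $c_j$, $s_j$ and $t_j$ be nonnegative bounds on $-\lambda_{\min}(\nabla^2g_u)$, $\|\nabla^2g_u\|$ and $\|\nabla^3g_u\|$ for relays of depth at most $j$. By Lemmas 1 and 2 and Remark B.1, we may take $c_0=1$, $s_0=O(n/\tau)$ and $t_0=O(n^2/\tau^2)$.

The function $P_v$ is a composition of $b_v(y)$, $g'_v$ and $b_v(z)$ with an outer map. This outer map is nondecreasing in each argument, and its first three derivatives are $O(1)$. In the chain rule for $\nabla^kP_v$, the coefficient of $\nabla^kg'_v$ is $\nu+\xi$. It is at most $1+\delta$ in the low case. In the high case it is at most $2$, and Lemma 2 bounds the derivatives of $g'_v$ directly. For $F_u$, the corresponding coefficient is $\alpha'\in[0,1]$.

There follow $n+2$ layers of $\oplus$ gates. By Lemma 1(c) and Remark B.1, we may take
$$c_j=(1+\delta)c_{j-1}+O(1),\qquad s_j=(1+\delta)s_{j-1}+O(n/\tau),$$
$$t_j=(1+\delta)t_{j-1}+O(ns_j/\tau+n^2/\tau^2),$$
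where $s_j$ also bounds the Hessians at the intermediate gates. Since $(1+\delta)^{2n}\le3$, we obtain $c_j=O(n)$, $s_j=O(n^2d^2)\le d^3$ and $t_j=O(n^4d^4)\le d^5$.

**(c)** By the bounds just proved, every beacon, every relay and every $Q_u$ satisfies $\tau\Delta h\ge-O(n)/d\ge-\delta$. For such a function $h$, and numbers $a\le2$ and $0\le c\le\min\{a,1\}$, we have
$$a^2\|\nabla h\|^2+a\,\tau\Delta h\ \ge\ c^2\,\mathcal E(h)-2\delta,\tag{8}$$
because $a^2\ge c^2$ and $0\le a-c^2\le2$. In particular, $\mathcal E((1-\delta)h)\ge(1-\delta)^2\mathcal E(h)-2\delta$. Together with Lemmas 1(c) and 2(b), this settles basic relays, since $b_{S'(u)}\le T_W$.

Now take a composite relay and a point where $T_W(z)\le(1-\kappa)Rr'$. Let $1-e$ be the inductive bound for its two parts, where $e\ge\delta$.

If $F_u$ is not negligible, Lemma 4(b) and (2) give $T_V(y)<Z/2\le Rr/2$. Then $F_u=g_u+2\zeta$ near the point, and $\mathcal E(F_u)\ge1-e$.

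For $P_v$, the terms that involve $\chi'$ or second derivatives of the outer map lower the energy by at most $O(\delta)$. For the remaining terms, use orthogonality and apply (8) with $(a,c)=(\mu+\xi,\mu)$ and $(a,c)=(\nu+\xi,\nu)$. This gives
$$\mathcal E(P_v)\ge\mu^2\,\mathcal E(b_v(y))+\nu^2\,\mathcal E(g'_v)-O(\delta).$$
By induction, $\mathcal E(g'_v)\ge1-e$. If $\mu\ne0$, then $b_v(y)<KZ\le M\zeta\le Rr/2$, and so $\mathcal E(b_v(y))\ge1-\delta$. Hence $\mathcal E(P_v)\ge1-e-O(\delta)$.

By Lemma 1(c), the same bound holds for $Q_u$. Scaling by $1-\delta$ loses another $O(\delta)$, and $\mathcal E(T_W)\ge1-\delta$. So the composite relay has energy at least $1-e-O(\delta)$. ∎

### B.6. Proof of Lemma 6.

Apply Lemma 2(d) to every register of $x_0$, and let $\mathcal L$ be the union of the lists. Beacons are $1$-Lipschitz. So on the unit ball around $x_0$, every $v\notin\mathcal L$ has $b_v\le4r$ in every register, where $r$ is the scale of that register. Membership in a witness set takes two calls to $C$ to test.

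**Removing unlisted labels.** By Lemma 1(b), the following deletions change nothing on the ball.

- In $h\oplus T_W(z)$, delete the labels outside $\mathcal L$ whenever $h$ is at least five times the scale of $z$. This covers the last gate of every basic relay. It also covers that of every composite relay, since $Q_u\ge2\zeta$.
- In $Q_u$, delete the leaves $P_v$ with $v\notin\mathcal L$. They are negligible by Lemma 4(c), since $4r+4r'\le\zeta$.

**Making one recursive call.** We construct a single program for all members of a relay whose starting labels lie in a given set $\mathcal U$. Initially $\mathcal U=\{1\}$. For a basic relay this is immediate.

For a composite relay, estimate $\max_{v\in\mathcal L\cap V}b_v(y)$ at $x_0$ to within $1/2$, taking the maximum to be $0$ if the set is empty.

*Case 1: the estimate is at least $3\zeta/2$.* Then some listed $v\in V$ has $b_v(y)\ge\zeta$ on the whole ball. So $g_u=T_V(y)$ there, and the unlisted leaves of $T_V(y)$ are negligible. We recurse only on the second relay, with label set $\mathcal L\cap V$.

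*Case 2: the estimate is below $3\zeta/2$.* Then $T_V(y)\le2\zeta$ on the ball. In each $P_v$, replace $g'_v$ by $(\zeta/2)\oplus T_W(z)$, from which the unlisted labels can be deleted. This does not change $P_v$. Indeed, where $T_W(z)\ge\zeta$, both functions equal $T_W(z)$. Elsewhere both lie in $[0,\zeta]$, and $H$ ignores its second argument because $3\zeta\le Z$. We recurse only on the first relay, with label set $\mathcal U$.

The recursion is therefore a single path of length at most $2n$. Each step handles polynomially many labels, so the program has polynomial size.

**Precision.** The gates of the program are linear maps, $\oplus$, $\psi^2$, square roots of numbers at least $1$, $\alpha$, $H$ and $\chi$. On the relevant domains they are $C^3$, with first three derivatives bounded by $2^{\mathrm{poly}(n)}$. Each gate is given piecewise by polynomials, logarithms and square roots. This includes $\alpha$, since $\mu$ is a polynomial in $\ln t$ on $[Z,KZ]$.

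Thus each gate and its first two derivatives can be approximated in polynomial time. Errors grow by a factor of at most $2^{\mathrm{poly}(n)}$ along the program. The chain rule then gives $g$, $\nabla g$ and $\nabla^2g$ to within $2^{-\ell}$ in polynomial time. ∎

## C Proof of Corollary 2

We first give the standard query bound for Iter. Let $n$ be even, put $N=2^{n/2}$, and split $[2^n]$ into $N$ consecutive blocks of size $N$. Let $v_1=1$, and for $i\ge2$ choose $v_i$ independently and uniformly from block $i$. Set $C(v_i)=v_{i+1}$ for $i<N$, and let all other nodes be fixed points. The only solution is $v_{N-1}$.

Count the output of an algorithm as its last query. Consider the run in which query number $j$ is answered as if every $v_i$ with $i>j$ were a fixed point. In that run, query $j$ depends only on $v_1,\dots,v_j$ and the algorithm's coins. It therefore hits some $v_i$ with $i>j$ with probability at most $1/N$. Until such a hit, this run agrees with the real one. So $q<N-1$ queries succeed with probability at most $q/N$.

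Now let $f$ be the function of Theorem 3, in the coordinates before normalization. Given a query point, choose a rational $x_0$ within distance $1/2$ of it. Near the query point, $f$ is determined by the restriction of $g$ to the unit ball around $x_0$. By Lemma 6, the query can be answered exactly with $\mathrm{poly}(n)$ calls to $C$. By (4), a rational point near a correct output decodes to the solution of Iter, with $\mathrm{poly}(n)$ further calls.

Hence $2^{n/2}/\mathrm{poly}(n)$ queries to $f$ are necessary. Finally, $d$ is at most a constant depending on $\eta$ times $n^{131}$. So this bound is at least $2^{d^{1/132}}$ for large $n$. ∎
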